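\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pd}{p_{\mathsf{data}}}
\allowdisplaybreaks

\title{Exact Scores Do Not Parallelize Diffusion Sampling:\\ An Instance-dependent Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel samplers for diffusion models use $\widetilde O(\min\{d,L\})$ rounds of score evaluations, where $d$ is the dimension and $L$ is a non-uniform Lipschitz constant of the scores. Known lower bounds on the number of rounds rely on errors in the score estimates. They leave open whether exact scores and enough processors would bring the number of rounds down to a polylogarithm. We prove that they would not. Every sampler that makes $T$ exact score queries needs at least of order
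\[
\left(\frac{\min\{d,L\}}{\log(dT)\log^2 d}\right)^{1/3}
\]
rounds to achieve any total variation (TV) error below $1-1/d$, even for Gaussian mixtures with identity covariance. In particular, polylogarithmically many rounds require $\exp(d/\mathrm{polylog}\,d)$ processors in the worst case. The bound in terms of $d$ also holds for samplers that can evaluate the generating polynomial of a distribution on the hypercube exactly. It therefore covers masked and uniform discrete diffusions, and it rules out an efficient black-box parallel reduction from sampling to weighted counting.
\end{abstract}

\section{Introduction}

A diffusion model generates a sample by repeatedly evaluating score functions, the gradients of the log-densities of noisy copies of the data \cite{Ho,Song}. Evaluations whose arguments are known in advance can be run simultaneously. The latency of a sampler is therefore governed by its number of \emph{rounds} of evaluations, and much work has gone into reducing this number \cite{Shih,Gupta,ChenRen}.

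Jiao and Li \cite{JL} gave a bound that adapts to the target distribution. They introduced a non-uniform Lipschitz constant $L$ of the scores and showed that $\widetilde O(\min\{d,L\})$ rounds suffice, with polynomially many processors. For a mixture of $H$ spherical Gaussians with a common variance, $L$ is logarithmic in $H$, so mixtures of moderate size can be sampled in polylogarithmically many rounds. For general bounded targets, Anari et al.\ \cite{Auto} achieve $\widetilde O(\sqrt d)$ expected rounds.

These bounds come from discretization, and they do not improve when the score estimation error is zero. The known lower bounds for general samplers have a different source \cite{XP,KW,WZ}. There, the sampler must cope with an oracle that is allowed to return inaccurate scores. This leaves a basic question open.
\begin{quote}
\emph{If the scores are exact, can parallelism remove the dependence on $L$ and $d$?}
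\end{quote}

There are good reasons to think that it might. Exact scores are analytic. A single query at a random point therefore identifies the target within any countable family, which defeats every hard family built from finitely many codebooks. A sampler can also take linear combinations of its queries, cancel the leading terms exactly, and read off exponentially small remainders. For the closely related problem of finding a point in the support of a distribution on the hypercube, one round of exact queries suffices, by the isolation lemma \cite{MVV} and interpolation.

\subsection{Our contributions}

We answer the question in the negative. With polynomially many exact score queries, sampling requires
\[
\Omega\big(\min\{d,L\}^{1/3}/\log d\big)
\]
rounds. No restriction is placed on the query points, the noise levels, or the computation between rounds. The result relates to earlier work as follows.

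\begin{itemize}
\item \textbf{Comparison with instance-dependent upper bounds.} Together with \cite[Theorem 2]{JL}, our bound determines the parallel complexity of targets with constant $L$ up to a polynomial. With polynomially many processors, this class can be sampled in polylogarithmically many rounds if and only if $\min\{d,L\}$ is polylogarithmic.

\item \textbf{Comparison with lower bounds for estimated scores.} Xun and Price \cite{XP} proved that $\widetilde\Omega(\sqrt d)$ queries to polynomially accurate scores are necessary; see \cite{CW,WZ,Settle} for further work on query complexity. Kou and Wang \cite{KW} proved lower bounds on rounds for scores that are accurate in mean square. In \cite{WZ} the replies may happen to be exact, but the sampler is not promised that they are. We know of no earlier polynomial lower bound on rounds under this promise. The exact-score lower bound in \cite{JZL} concerns one particular sampler.

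\item \textbf{Comparison with sampling from counting oracles.} Whether parallel counting yields parallel sampling was studied in \cite{Arb}. Anari, Gao and Rubinstein \cite{AGR} proved that $\widetilde\Omega(d^{1/3})$ rounds are necessary when the oracle returns the probabilities of subcubes. The polylogarithmic-round algorithms of \cite{Walks} for special families use a stronger oracle, which evaluates the partition function under arbitrary external fields. One query to that oracle identifies the hard instance of \cite{AGR}. We prove that $\widetilde\Omega(d^{1/3})$ rounds are necessary for the stronger oracle too.
\end{itemize}

Our construction starts from a hidden partition of the coordinates, an idea due to \cite{KUW,AGR}. The main new ingredient is a hierarchy of small random perturbations of the target itself. They have the effect of a noisy oracle, although every answer is exact.

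\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} proves them from three lemmas, and Section~\ref{sec:disc} discusses what remains open. Appendix~\ref{app:comp} compares the techniques with earlier ones. Appendices~\ref{app:key} and~\ref{app:aux} prove the lemmas.

\section{Preliminary}\label{sec:prelim}

Throughout, $\log$ has base $2$ and $t_+=\max\{t,0\}$. For a finite set $B$ we write $\Omega_B=\{-1,1\}^B$. The letter $u$ denotes the uniform probability measure on whichever cube is under discussion. For a signed measure $w$ we write $w(f)=\sum_x w(x)f(x)$.

\subsection{Score-based diffusion models}

\textbf{Forward process and scores.} As in \cite{JL}, let
\[
X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,Z,\qquad s^\star_\tau=\nabla\log p_{X_\tau},\qquad 0\le\tau\le1,
\]
where $X_0\sim\pd$ and $Z\sim\mathcal N(0,I_d)$ are independent.

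\medskip\noindent\textbf{Gaussian mixtures.} Our targets have the form
\begin{equation}\label{eq:gmm}
\pd=\sum_{x\in\Omega_{[d]}}\mu(x)\,\mathcal N(x,I_d),
\end{equation}
where $\mu$ is a probability measure on $\Omega_{[d]}$. We may then write $X_\tau=\sqrt{1-\tau}\,\xi+Z'$, with $\xi\sim\mu$ and an independent standard Gaussian $Z'$. Put $\psi(x)=\exp(\sqrt{1-\tau}\langle y,x\rangle)$. Differentiating the density gives
\begin{equation}\label{eq:score}
[s^\star_\tau(y)]_i=-y_i+\sqrt{1-\tau}\,\frac{\mu(x_i\psi)}{\mu(\psi)},\qquad
\nabla s^\star_\tau(y)=-I_d+(1-\tau)\Cov(\xi\mid X_\tau=y).
\end{equation}

\subsection{Sampling algorithms}

\begin{definition}[Parallel sampler]
An \emph{$(R,T)$-sampler} is a randomized, Borel measurable algorithm that works in $R$ rounds. In each round it chooses pairs $(\tau,y)\in[0,1]\times\R^d$, using its random seed and the answers from earlier rounds, and receives the exact vectors $s^\star_\tau(y)$. It makes at most $T$ queries in total and outputs $Y\in\R^d$.
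\end{definition}

We prove our lower bound for a more powerful oracle.

\begin{definition}[Product queries]
A \emph{product function} on $\Omega_B$ has the form $\psi(x)=\prod_{i\in B}\psi_i(x_i)$, with arbitrary $\psi_i:\{-1,1\}\to\R$. A \emph{product query} to $\mu$ returns $\mu(\psi)$ exactly. A function has \emph{rank at most $Q$} if it is a sum of at most $Q$ product functions.
\end{definition}

By \eqref{eq:score}, a score query can be answered with $d+1$ simultaneous product queries. A value of the density $p_{X_\tau}$, or of any one of its spatial partial derivatives of any order, costs one product query.

\medskip\noindent\textbf{Our goal.} For every sampler with few rounds, we seek a target with small Lipschitz constant on which the output is far in TV distance from $X_0$. It should also be far from the early-stopped vector $X_\tau$, which is the benchmark in \cite{JL}.

\section{Main results}\label{sec:main}

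\subsection{Smoothness conditions}

The constant $L$ of \cite[Definition 2]{JL} is the least number with the following property. At each noise level $\tau$ of the schedule, with probability $1-O((T+d)^{-4})$ over $y\sim X_\tau$,
\[
\tau\|s^\star_\tau(y')-s^\star_\tau(y)\|_2\le L\|y'-y\|_2
\]
for all $y'$ in a ball around $y$ of radius of order $\sqrt{d\tau\log T}/L$. We only use the fact that $L\le\sup_{\tau,y}\|\nabla s^\star_\tau(y)\|_{\mathsf{op}}$.

Later work \cite{JZL,CCDR} uses pointwise versions of this condition. Accordingly, let $L_{\mathsf{pt}}$ be the least number such that, for every $\tau$,
\[
\Pp\big\{\tau\|\nabla s^\star_\tau(X_\tau)\|_{\mathsf{op}}\le L_{\mathsf{pt}}\big\}\ge1-(T+d)^{-4}.
\]

\subsection{Lower bound for exact scores}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $d\ge2$ and $R,T\ge1$ be integers, put $\Lambda=\log(dT)\log^2d$, and suppose that $d\ge CR^3\Lambda$. For every $(R,T)$-sampler there is a target of the form \eqref{eq:gmm} such that
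\[
\TV(p_Y,p_{X_\tau})\ge1-\frac1d\qquad\text{for all }0\le\tau\le\frac1{10}.
\]
This target has at most $2^{CR^3\Lambda}$ components, and it satisfies
\[
L\le\sup_{\tau,y}\|\nabla s^\star_\tau(y)\|_{\mathsf{op}}\le CR^3\Lambda,\qquad L_{\mathsf{pt}}\le CR^2\Lambda.
\]
\end{theorem}

The theorem has several consequences.

\medskip\noindent\textbf{Round complexity.} A sampler that achieves TV error below $1-1/d$ on all targets with constant at most $L$, or on all targets with pointwise constant at most $L_{\mathsf{pt}}$, must satisfy, respectively,
\[
R\gtrsim\Big(\frac{\min\{d,L\}}{\Lambda}\Big)^{1/3}
\qquad\text{or}\qquad
R\gtrsim\min\Big\{\Big(\frac d\Lambda\Big)^{1/3},\Big(\frac{L_{\mathsf{pt}}}\Lambda\Big)^{1/2}\Big\}.
\]
The hard targets have $\E\|X_0\|_2^2=2d$, so they meet the moment assumption of \cite{JL} when $T$ is polynomially related to $d$. Hence a polynomial dependence on $\min\{d,L\}$ in the parallel guarantee of \cite{JL} cannot be avoided by any integrator, noise schedule or correction step.

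\medskip\noindent\textbf{Number of processors.} An $R$-round sampler that works for all targets \eqref{eq:gmm} needs $\log(dT)\gtrsim d/(R^3\log^2d)$. The number of rounds remains polynomial in $d$ even with $\exp(d^{0.99})$ processors.

\medskip\noindent\textbf{Gaussian mixtures.} For mixtures of $H$ Gaussians with identity covariance, \cite[Example 2]{JL} gives $L\lesssim\log(H(T+d))$, and hence a number of rounds linear in $\log H$ up to logarithmic factors in $d$ and $T$. Theorem~\ref{thm:main} shows that $(\min\{d,\log H\}/\Lambda)^{1/3}$ rounds are necessary, up to a constant.

\subsection{Extension to weighted counting and discrete diffusions}

\begin{theorem}\label{thm:count}
There is a universal constant $C$ such that the following holds. Let $d\ge2$ and $R,Q\ge1$ be integers with $d\ge CR^3\log(dQ)\log^2d$. Consider a randomized, Borel measurable algorithm that makes at most $Q$ product queries in $R$ rounds and outputs $Y\in\R^d$. There is a probability measure $\mu$ on $\Omega_{[d]}$ such that, for independent $\xi\sim\mu$ and $Z\sim\mathcal N(0,I_d)$,
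\[
\TV\big(p_Y,\;p_{\gamma(\xi+\sigma Z)}\big)\ge1-\frac1d\qquad\text{for all }\gamma>0,\ 0\le\sigma\le1.1.
\]
In particular, $\TV(p_Y,\mu)\ge1-1/d$.
\end{theorem}

Evaluating the generating polynomial $\sum_x\mu(x)\prod_{i:x_i=1}z_i$ at any $z\in\R^d$ is a product query. Thus exact weighted counting does not give sampling in polylogarithmically many rounds of polynomial size.

If a forward process corrupts the coordinates independently, the likelihood of any observation is a product function of the data. Its exact posterior marginals are then ratios of product queries. Theorem~\ref{thm:count} therefore applies to masked diffusion, uniform discrete diffusion, any-order autoregressive models, and Gaussian diffusion with a separate noise level for each coordinate. It also applies to a sampler that has all of these models at once.

\section{Analysis}\label{sec:analysis}

We prove Theorem~\ref{thm:count} and deduce Theorem~\ref{thm:main} at the end. It is convenient to answer queries with $w(\psi)$ for an unnormalized measure $w$. An algorithm recovers the answers for $\mu=w/w(1)$ by adding the query $\psi=1$ to its first round, and we include this query in $Q$. We extend the algorithm, within its budget, to arbitrary sequences of real answers.

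Set
\begin{equation}\label{eq:param}
\begin{gathered}
r=R+1,\qquad \lambda=64\lceil\log(dQ)\rceil,\qquad g=10^4r\lambda\lceil\log d\rceil^2,\\
m=20rg,\qquad n=rm,\qquad \delta=d^{-3}.
\end{gathered}
\end{equation}
If $C$ is large enough, then $n\le d$, and $d$ exceeds any constant that we need. We fix the last $d-n$ coordinates to $+1$. A product function remains one under this restriction, so we work on $\Omega_{[n]}$.

\subsection{Step 1: construct the hard instance}

For $0\le j<r$, put $k_j=r-j$ and define
\[
F_j(\theta)=2^{-\lambda\min\{j+2,\,(j+2-\theta)_+\}},\qquad
\omega_{j,b}=2^{-\lambda}F_j\Big(\frac{b}{k_jg}\Big),\quad b=0,1,\dots,2n.
\]
The function $F_j$ is nondecreasing, $F_j(j+2)=1$, and
\begin{equation}\label{eq:F}
2^{-(r+1)\lambda}\le F_j\le1,\qquad F_j(\theta')\le2^{\lambda(\theta'-\theta)_+}F_j(\theta).
\end{equation}

Start from $V_0=[n]$. Stage $j=0,\dots,r-1$ receives a set $V_j$ of size $k_jm$ and does the following with fresh randomness.
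\begin{enumerate}
\item \emph{Mask.} For each $0\le b\le2n$ and $1\le k\le2^b$, draw a uniform point $z_{j,b,k}\in\Omega_{V_j}$ and a standard Gaussian $\zeta_{j,b,k}$, all independently. Let
\[
\nu_{j,b}=2^{-b}\sum_{k=1}^{2^b}\Big(1+\frac{\zeta_{j,b,k}}d\Big)\delta_{z_{j,b,k}},
\]
where $\delta_z$ is the unit mass at $z$. Write $\zeta_j$ for the vector of all Gaussians drawn at this stage.
\item \emph{Block.} Draw a uniform subset $S_{j+1}\subseteq V_j$ of size $m$, and put $V_{j+1}=V_j\setminus S_{j+1}$.
\item \emph{Code.} Draw $2^{(j+1)g}$ independent uniform points of $\Omega_{S_{j+1}}$, called codewords. Let $\kappa_{j+1}$ be their empirical probability measure.
\end{enumerate}
Let $w_r$ be the unit mass on the one-point space $\Omega_\emptyset$. Define signed measures on $\Omega_{V_j}$ by
\begin{equation}\label{eq:rec}
w_j=\sum_{b=0}^{2n}\omega_{j,b}\,\nu_{j,b}+\kappa_{j+1}\otimes w_{j+1}.
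\end{equation}
The instance is $w_0$. Its main component is the product of codes $\kappa_1\otimes\cdots\otimes\kappa_r$. The expected mass of $w_j$ is $M_j=1+\sum_{l=j}^{r-1}\sum_b\omega_{l,b}$. The part of the instance that must stay hidden during round $j+1$ is
\begin{equation}\label{eq:v}
v_j=\kappa_{j+1}\otimes(w_{j+1}-M_{j+1}u).
\end{equation}

The idea is as follows. A query that does not know how $V_j$ is partitioned is concentrated by about the same number of bits, say $\theta g$, on each block. If $\theta$ is noticeably above $j+1$, the query misses every codeword of $\kappa_{j+1}$. If $\theta$ is noticeably below $j+2$, all later codes look nearly uniform. In either case the later codes contribute very little, and the Gaussian weights of the mask cover what they do contribute. The later masks also carry information about the partition. The factors $F_j$ make each mask much weaker than its predecessor at every scale where it could be seen.

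Let $\mathcal G_j$ be the $\sigma$-field generated by stages $0,\dots,j-1$ and the seed of the algorithm. It determines $V_j$.

\subsection{Step 2: compare the mask with the hidden part}

In this step we fix $0\le j<r$ and condition on $\mathcal G_j$. The standard deviation that $\zeta_j$ contributes to $w_j(\phi)$ is
\[
\|\phi\|_j=\Big(\sum_{b,k}\big(d^{-1}2^{-b}\omega_{j,b}\,\phi(z_{j,b,k})\big)^2\Big)^{1/2}.
\]
Call a function $\theta:\Omega_{V_j}\to\R$ \emph{admissible} if $u(2^{k_jg\theta})\le1$.

The first lemma says that no linear combination of queries can cancel the mask. It is proved in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
With probability at least $1-e^{-n}$ over the points $z_{j,b,k}$, every $\phi:\Omega_{V_j}\to\R$ of rank at most $Q$ and every admissible $\theta$ satisfy
\[
u\big(|\phi|F_j(\theta)\big)\le12d^4Q\,2^{\lambda}\|\phi\|_j.
\]
\end{lemma}

The second lemma bounds the hidden part by the same weighted norm. It is proved in Appendix~\ref{app:hide}.

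\begin{lemma}\label{lem:hide}
For every fixed $\phi:\Omega_{V_j}\to\R$ of rank at most $Q$ there is an admissible $\theta$ such that, for all $t>0$,
\[
\Pp\{|v_j(\phi)|>t\}\le2^{-g/4}+\frac{12d^2\,2^{-11\lambda/8}}t\,u\big(|\phi|F_j(\theta)\big).
\]
\end{lemma}

Let $U$ be a fixed span of at most $Q$ product functions on $\Omega_{V_j}$. We claim that
\begin{equation}\label{eq:safe}
\Pp\big\{|v_j(\phi)|\le\delta\|\phi\|_j\ \text{ for all }\phi\in U\big\}\ge1-\delta.
\end{equation}
To see this, condition on points $z_{j,b,k}$ for which the conclusion of Lemma~\ref{lem:mask} holds. These points are independent of $v_j$. Taking $\theta=0$ shows that $\|\cdot\|_j$ is a Euclidean norm on $U$. Choose an orthonormal basis. It has at most $Q$ elements, each of rank at most $Q$. The event in \eqref{eq:safe} holds if $|v_j(\phi)|\le\delta/Q$ for each basis element. By the two lemmas, the total failure probability is at most
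\[
e^{-n}+Q2^{-g/4}+144\,d^9Q^3\,2^{-3\lambda/8}\le\delta,
\]
where we used $2^{-3\lambda/8}\le(dQ)^{-24}$.

\subsection{Step 3: reveal one stage per round}

The next lemma turns \eqref{eq:safe} into a statement about exact, adaptive queries. It is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $w$ and $v$ be linear functionals on a finite-dimensional real vector space, let $\Sigma$ be a linear map from this space to $\R^K$, and let $\zeta\sim\mathcal N(0,I_K)$. A deterministic algorithm makes a bounded number of adaptive queries $\psi$. In one experiment it receives $w(\psi)+\langle\zeta,\Sigma\psi\rangle$, and in the other it receives $w(\psi)+v(\psi)+\langle\zeta,\Sigma\psi\rangle$. Call a list of queries \emph{safe} if $|v(\phi)|\le\delta\|\Sigma\phi\|_2$ for all $\phi$ in its span. The TV distance between the two transcripts is at most
\[
\delta+\Pp\{\text{the list of all queries is not safe}\},
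\]
where the probability may be computed in either experiment.
\end{lemma}

Let $W_j$ be obtained from $w_0$ by replacing $w_j$ with $M_ju$ in the recursion \eqref{eq:rec}. Then $W_j$ is $\mathcal G_j$-measurable, and
\begin{equation}\label{eq:diff}
w_0-W_{j+1}=\kappa_1\otimes\cdots\otimes\kappa_j\otimes v_j.
\end{equation}
Let $\mathsf T_j(w)$ be the transcript of the first $j$ rounds when queries are answered by $w$. Let $\mathcal D_j$ consist of the seed and all random variables in the construction except $\zeta_0,\dots,\zeta_{j-1}$. Define $e_j$ as the TV distance between the laws of
\[
\big(\mathcal D_j,\mathsf T_j(w_0)\big)\qquad\text{and}\qquad\big(\mathcal D_j,\mathsf T_j(W_j)\big).
\]
We have $e_0=0$, and we now show that $e_{j+1}\le e_j+2\delta$ for $0\le j<R$.

For a function $\psi$ on $\Omega_{[n]}$, let $\bar\psi$ be the function on $\Omega_{V_j}$ obtained by integrating $\psi$ against $\kappa_1\otimes\cdots\otimes\kappa_j$. If $\psi$ is a product function, so is $\bar\psi$.

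Condition on everything except $\zeta_j$. Both $w_0(\psi)$ and $W_{j+1}(\psi)$ depend on $\zeta_j$ through the same term $\langle\zeta_j,\Sigma\psi\rangle$, where $\|\Sigma\psi\|_2=\|\bar\psi\|_j$. By \eqref{eq:diff}, they differ by $v_j(\bar\psi)$, which does not depend on $\zeta_j$. Applying Lemma~\ref{lem:gauss} and averaging gives
\[
e_{j+1}\le\delta+\Pp_{w_0}(\mathcal B),
\]
where $\mathcal B$ is the event that the list of queries in rounds $1,\dots,j+1$ is not safe.

These queries are determined by the seed and the first $j$ rounds. Hence $\mathcal B$ is determined by $(\mathcal D_j,\mathsf T_j)$, and
\[
\Pp_{w_0}(\mathcal B)\le e_j+\Pp_{W_j}(\mathcal B).
\]
When the answers come from $W_j$, the span of the corresponding functions $\bar\psi$ is $\mathcal G_j$-measurable. So \eqref{eq:safe} gives $\Pp_{W_j}(\mathcal B)\le\delta$. This proves the recursion, and therefore
\begin{equation}\label{eq:eR}
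e_R\le2R\delta.
\end{equation}

\subsection{Step 4: complete the proofs}

\textbf{Proof of Theorem~\ref{thm:count}.} Let $\mathcal E$ be the set of $y\in\R^d$ whose sign pattern on $S_r$ is within Hamming distance $m/4$ of a codeword of $\kappa_r$, with the convention $\operatorname{sign}(0)=1$. This set is determined by $\mathcal D_R$ and is invariant under positive scaling.

Since $r=R+1$, the codewords of $\kappa_r$ are uniform given $\mathcal G_R$. When the algorithm runs on $W_R$, Hoeffding's inequality and a union bound give
\[
\Pp_{W_R}\{Y\in\mathcal E\}\le2^{rg}e^{-m/8}=2^{m/20}e^{-m/8}\le e^{-m/12}.
\]
By \eqref{eq:eR}, $\Pp_{w_0}\{Y\in\mathcal E\}\le2R\delta+e^{-m/12}$.

The construction uses at most $r2^{2n+1}$ Gaussians. With probability at least $1-r2^{2n+2}e^{-d^2/8}\ge1/2$, all of them have absolute value at most $d/2$. We can therefore fix a realization of the instance with this property for which
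\begin{equation}\label{eq:miss}
\Pp\{Y\in\mathcal E\}\le4R\delta+2e^{-m/12},
\end{equation}
where the probability is now over the seed alone.

For this realization $w_0$ is nonnegative, and each $\nu_{j,b}$ has mass at most $3/2$. Thus $\mu=w_0/w_0(1)$ has the form
\begin{equation}\label{eq:mu}
\mu=(1-\eta)\,\kappa_1\otimes\cdots\otimes\kappa_r+\eta\,\mu',\qquad
\eta\le\tfrac32r(2n+1)2^{-\lambda}\le(dQ)^{-60},
\end{equation}
for a probability measure $\mu'$. Adding $\sigma Z$ with $\sigma\le1.1$ changes each sign independently with probability less than $0.19$. Hoeffding's inequality gives
\[
\Pp\{\gamma(\xi+\sigma Z)\in\mathcal E\}\ge1-\eta-e^{-m/140}.
\]
Together with \eqref{eq:miss}, this shows that the TV distance is at least $1-\eta-4R\delta-3e^{-m/140}\ge1-1/d$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.} By \eqref{eq:score}, an $(R,T)$-sampler can be simulated in $R$ rounds with $(d+1)T$ product queries. Apply Theorem~\ref{thm:count} with $\gamma=\sqrt{1-\tau}$ and $\sigma=1/\gamma\le1.1$. This gives the TV bound.

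By \eqref{eq:param}, $m\lesssim R^2\Lambda$ and $n\lesssim R^3\Lambda$. Only $n$ coordinates of $\xi$ are random. So there are at most $2^n$ components, and every posterior covariance has norm at most $n$. By \eqref{eq:score}, $\|\nabla s^\star_\tau(y)\|_{\mathsf{op}}\le n$ everywhere.

It remains to bound $L_{\mathsf{pt}}$. Let $\pi(y)$ be the posterior probability, given $X_\tau=y$, of the component $\mu'$ in \eqref{eq:mu}. The posterior of the main component is a product over blocks of size $m$, so its covariance has norm at most $m$. Taking second moments about its mean yields
\[
\|\Cov(\xi\mid X_\tau=y)\|_{\mathsf{op}}\le m+4n\,\pi(y).
\]
Since $\E\pi(X_\tau)=\eta$, the right side exceeds $m+1$ with probability at most $4n\eta\le(T+d)^{-4}$. By \eqref{eq:score}, $L_{\mathsf{pt}}\le m$. \qed

\section{Discussion}\label{sec:disc}

We have shown that diffusion sampling has a sequential cost that persists when the scores are exact and the number of processors is subexponential. Up to a polynomial, the worst-case cost is measured by the non-uniform Lipschitz constant of \cite{JL}.

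We do not determine the exponent. In terms of dimension, the round complexity with exact scores lies between $d^{1/3}$ and the $d^{1/2}$ of \cite{Auto}, up to logarithmic factors. In terms of smoothness, it lies between $L^{1/3}$ and $L$. Our exponent comes from the fluctuations of order $\sqrt m$ in the number of bits that a query places on a random block of size $m$. They leave room for only about $\sqrt m$ separated code sizes.

The mixture weights in our hard family are real numbers drawn from a continuous law. Some such feature is necessary, since one exact query identifies a member of any countable family. Finally, ours is an oracle lower bound. It does not preclude fast parallel samplers for structured families such as planar perfect matchings, but it shows that they must use more than the availability of weighted counting.

\appendix

\section{Comparison with previous works}\label{app:comp}

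A random partition with graded thresholds is the basis of the lower bounds of Karp, Upfal and Wigderson \cite{KUW} and of Anari, Gao and Rubinstein \cite{AGR}. Xun and Price \cite{XP} use the fact that a score query either misses a random code or averages it out, except in a narrow window. We use both ideas. Three further steps are needed for exact queries.

\begin{itemize}
\item[a.] \emph{The uncertainty must be part of the target.} Lemma~\ref{lem:mask} builds one perturbation that cannot be cancelled by any function of low rank. Its proof is an $\varepsilon$-net argument in the style of \cite{HW}, and the multiscale weights resemble embeddings of $\ell_1$ subspaces by heavy-tailed scalings \cite{WoZ}. Lemma~\ref{lem:gauss} is a form of the standard analysis of Gaussian noise addition \cite{DR}, with one noise vector shared by all queries.

\item[b.] \emph{The whole span of the queries must be controlled.} A signed combination of product functions can look very different from its terms. Lemmas~\ref{lem:rank} and~\ref{lem:rate} below show that it still behaves like a product function on a random partition, however large its coefficients are. Auerbach bases are used in a related way in $\ell_p$ regression \cite{DDHKM}.

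\item[c.] \emph{The masks must not reveal the partition.} Weakening each mask by a fixed factor $2^{-\lambda}$ would require a failure probability of $2^{-r\lambda}$ in Lemma~\ref{lem:rate}, and hence larger blocks. The weights $F_j$ weaken a mask only at scales that lie below the next threshold. At those scales a leak requires a proportionally larger deviation.
\end{itemize}

\section{Proof of key lemmas}\label{app:key}

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

We use the following bound \cite[Theorem 6.2.1]{Mat}. If $M\ge k\ge2$, then $M$ real polynomials of degree at most $\Delta$ in $k$ variables have at most $(50\Delta M/k)^k$ sign patterns in $\{-1,0,1\}^M$.

Write $V=V_j$. Let $\mathcal A$ be the family of nonempty sets $\{|\phi|\ge t\}$, where $t>0$ and $\phi$ has rank at most $Q$. By scaling, we may take $t=1$. The function $\phi$ is described by $2|V|Q$ real parameters. For each $x\in\Omega_V$, the quantity $\phi(x)^2-1$ is a polynomial of degree at most $2|V|$ in these parameters. Since $|V|\ge m$, we have $2^{|V|}\ge2|V|Q$. Therefore
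\[
|\mathcal A|\le(50\cdot2^n)^{2nQ}\le e^{2n^2Q}.
\]

Put $D=3n^2Q$. For $A\in\mathcal A$ let $b(A)=\lceil\log(D/u(A))\rceil$, which is at most $2n$. The $2^{b(A)}$ points at scale $b(A)$ all miss $A$ with probability at most $e^{-D}$. So with probability at least $1-e^{-n}$, every $A\in\mathcal A$ contains a point of scale $b(A)$. Assume that this event holds.

For $0<\alpha\le1$ put $G(\alpha)=F_j\big(\log(1/\alpha)/(k_jg)\big)$. If $A=\{|\phi|\ge t\}$ has measure $\alpha>0$, keeping one term in the definition of $\|\phi\|_j$ gives
\begin{equation}\label{eq:weak}
t\,\alpha\,G(\alpha)\le2Dd\,2^\lambda\|\phi\|_j.
\end{equation}
By \eqref{eq:F} and $\lambda\le k_jg$, the function $\alpha G(\alpha)$ is nondecreasing.

Let $K=2^{|V|}$, and let $t_1\ge\dots\ge t_K$ be the values of $|\phi|$. The set $\{|\phi|\ge t_i\}$ has measure at least $i/K$. Hence \eqref{eq:weak} gives
\[
t_i\,\frac iK\,G\Big(\frac iK\Big)\le2Dd\,2^\lambda\|\phi\|_j,
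\]
which is also trivially true if $t_i=0$. For admissible $\theta$, Markov's inequality shows that the $i$-th largest value of $\theta$ is at most $\log(K/i)/(k_jg)$. So the $i$-th largest value of $F_j(\theta)$ is at most $G(i/K)$. By the rearrangement inequality,
\[
u\big(|\phi|F_j(\theta)\big)\le\frac1K\sum_{i=1}^Kt_i\,G\Big(\frac iK\Big)
\le2Dd\,2^\lambda\|\phi\|_j\sum_{i=1}^K\frac1i\le12d^4Q\,2^\lambda\|\phi\|_j.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

If $\phi=0$ or $j=r-1$, then $v_j(\phi)=0$ and we may take $\theta=0$. Otherwise, rescale so that $u(|\phi|)=1$. Let $P=|\phi|u$, a probability measure on $\Omega_{V_j}$.

For $B\subseteq V_j$, let $f_B$ be the density, with respect to $u$, of the marginal of $P$ on $\Omega_B$. Let $\tilde f_B$ be the corresponding density after each coordinate is flipped independently with probability $1/d$. We also regard these as functions on $\Omega_{V_j}$. Since $(1-1/d)^d\ge1/4$,
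\begin{equation}\label{eq:flip}
f_B\le4\tilde f_B.
\end{equation}
We need two auxiliary lemmas, which are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:rank}
There are functions $h_B:\Omega_B\to[0,\infty)$, for $B\subseteq V_j$, such that $u(h_B)\le Q$ and
\[
f_{B_1\cup\dots\cup B_k}\le h_{B_1}\cdots h_{B_k}
\]
pointwise, for all pairwise disjoint $B_1,\dots,B_k\subseteq V_j$.
\end{lemma}

\begin{lemma}\label{lem:rate}
For $x\in\Omega_{V_j}$ and $j<i\le r$, define
\[
\theta_i(x)=\frac{\log\tilde f_{S_i}(x)}g,\qquad\theta(x)=\E\,\theta_{j+1}(x),\qquad
\Delta(x)=\max_{j<i\le r}|\theta_i(x)-\theta(x)|,
\]
where the expectation is over the partition $\mathcal S=(S_{j+1},\dots,S_r)$. Then $\theta$ is admissible. Moreover, for every $x$ and every $t\ge1/8$,
\[
\Pp\{\Delta(x)\ge t\}\le2^{-32\lambda t}.
\]
\end{lemma}

We use this $\theta$ and put $I=u(|\phi|F_j(\theta))$. By \eqref{eq:F}, $I\ge2^{-(r+1)\lambda}$.

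Expanding \eqref{eq:rec} writes $v_j$ as a sum of at most $1+r(2n+1)\le3d^2$ terms of the form
\[
\omega\,\chi,\qquad\chi=\kappa_{j+1}\otimes(\rho-u).
\]
To each term we attach a number $a\in[0,j+2]$, as follows:
\begin{align*}
&\rho=\kappa_{j+2}\otimes\cdots\otimes\kappa_r,&&\omega=1,&&a=j+2;\quad\text{or}\\
&\rho=\kappa_{j+2}\otimes\cdots\otimes\kappa_l\otimes\nu_{l,b},&&\omega=\omega_{l,b},&&a=\min\{j+2,\;b/(k_lg)\},
\end{align*}
where $j+1\le l<r$. Each factor of $\rho$ lives on a union of blocks. If it lives on $k$ blocks, it is built from at least $2^{akg}$ independent points. We always have $\omega\le1$. Since $l\ge j+1$, we also have
\begin{equation}\label{eq:omega}
a<j+2\quad\Longrightarrow\quad\omega=2^{-\lambda}2^{-\lambda(l+2-a)}\le2^{-2\lambda}F_j(a).
\end{equation}

Fix one term. Split $\Omega_{V_j}$ into four sets, all determined by $\mathcal S$:
\begin{align*}
A_1&=\{\theta_{j+1}>j+\tfrac54\},\\
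A_2&=\{h_{S_i}>2^{g/16}\tilde f_{S_i}\text{ for some }i\ge j+1\}\setminus A_1,\\
A_3&=\{\theta_i>a-\tfrac12\text{ for some }i\ge j+2\}\setminus(A_1\cup A_2),\\
A_4&=\Omega_{V_j}\setminus(A_1\cup A_2\cup A_3).
\end{align*}
Given $\mathcal S$, the factors of $\kappa_{j+1}\otimes\rho$ are independent and their points are uniform. At most one factor has Gaussian weights, and $\E|1+\zeta/d|\le2$. So for any set $A$ determined by $\mathcal S$,
\begin{equation}\label{eq:first}
\E\big[|\chi(\phi\ind_A)|\,\big|\,\mathcal S\big]\le3P(A).
\end{equation}

\medskip\noindent\emph{1. Analysis of $A_1$.} This set depends only on the coordinates in $S_{j+1}$, and it is the same for every term. Markov's inequality gives $u(A_1)\le2^{-(j+5/4)g}$. The code $\kappa_{j+1}$ has $2^{(j+1)g}$ codewords, so with probability at least $1-2^{-g/4}$ it misses the projection of $A_1$. On this event, $\chi(\phi\ind_{A_1})=0$ for every term.

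\medskip\noindent\emph{2. Analysis of $A_2$.} By \eqref{eq:flip} and Lemma~\ref{lem:rank},
\[
P(A_2)\le\sum_iu\big(f_{S_i}\ind\{\tilde f_{S_i}<2^{-g/16}h_{S_i}\}\big)\le4rQ\,2^{-g/16}.
\]
Thus \eqref{eq:first} gives $\E|\chi(\phi\ind_{A_2})|\le12rQ\,2^{-g/16}$.

\medskip\noindent\emph{3. Analysis of $A_3$.} Fix $x$ and abbreviate $\theta=\theta(x)$. We show that
\begin{equation}\label{eq:A3}
\omega\,\Pp\{x\in A_3\}\le2^{-11\lambda/8}F_j(\theta).
\end{equation}

Suppose first that $a=j+2$. If $x\in A_3$, then $\theta_{j+1}(x)\le j+5/4$, while $\theta_i(x)>j+3/2$ for some $i$. Hence $\Delta(x)\ge t$, where $t=\max\{1/8,\;j+3/2-\theta\}$. By \eqref{eq:F}, we have $1=F_j(j+2)\le2^{\lambda(t+1/2)}F_j(\theta)$. Lemma~\ref{lem:rate} therefore gives
\[
\Pp\{x\in A_3\}\le2^{-32\lambda t}\le2^{-31\lambda t+\lambda/2}F_j(\theta)\le2^{-3\lambda}F_j(\theta).
\]

Suppose next that $a<j+2$. If $x\in A_3$, then $\Delta(x)\ge a-1/2-\theta$. It follows that
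\[
\Pp\{x\in A_3\}\le2^{5\lambda/8}\,2^{-\lambda(a-\theta)_+}.
\]
Indeed, this is implied by Lemma~\ref{lem:rate} when $a-\theta\ge5/8$, and it is trivial otherwise. By \eqref{eq:omega} and \eqref{eq:F},
\[
\omega\le2^{-2\lambda}\,2^{\lambda(a-\theta)_+}F_j(\theta).
\]
Multiplying the two bounds proves \eqref{eq:A3}.

Integrating \eqref{eq:A3} against $P$ and using \eqref{eq:first}, we obtain $\omega\,\E|\chi(\phi\ind_{A_3})|\le3\cdot2^{-11\lambda/8}I$.

\medskip\noindent\emph{4. Analysis of $A_4$.} Condition on $\mathcal S$. Let $\rho_0=\kappa_{j+1}$, and let $\rho_1,\dots,\rho_q$ be the factors of $\rho$, where $q\le r$. Say that $\rho_i$ lives on the coordinate set $B_i$ and is built from $N_i$ points. Then
\[
\chi=\sum_{J\subseteq\{0,\dots,q\},\ J\not\subseteq\{0\}}\chi_J,\qquad
\chi_J=\bigotimes_{i\in J}(\rho_i-u)\otimes\bigotimes_{i\notin J}u.
\]
For any fixed $\varphi$ on $\Omega_{B_i}$, the number $\rho_i(\varphi)$ is an average of $N_i$ independent variables. Each has mean $u(\varphi)$ and second moment at most $2u(\varphi^2)$. So
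\[
\E\big[(\rho_i-u)(\varphi)^2\big]\le\frac2{N_i}\,u(\varphi^2).
\]
Applying this bound to one factor at a time gives
\[
\E\big[\chi_J(\phi\ind_{A_4})^2\,\big|\,\mathcal S\big]\le u(\varphi_J^2)\prod_{i\in J}\frac2{N_i},
\]
where $\varphi_J$ is the average of $\phi\ind_{A_4}$ over the coordinates outside $B_J=\bigcup_{i\in J}B_i$.

We have $|\varphi_J|\le f_{B_J}$, and so $u(|\varphi_J|)\le1$. If $\varphi_J$ is nonzero at a point of $\Omega_{B_J}$, that point extends to some $x\in A_4$. By Lemma~\ref{lem:rank} and $x\notin A_2$,
\[
|\varphi_J(x)|\le\prod_{k:\,S_k\subseteq B_J}h_{S_k}(x)\le\prod_{k:\,S_k\subseteq B_J}2^{(\theta_k(x)+1/16)g}.
\]
On $A_4$ we have $\theta_{j+1}\le j+5/4$, and $\theta_k\le a-1/2$ for $k\ge j+2$. Using $u(\varphi_J^2)\le\max|\varphi_J|$ and the lower bounds on the $N_i$, we get
\[
\E\big[\chi_J(\phi\ind_{A_4})^2\,\big|\,\mathcal S\big]\le\prod_{i\in J}\beta_i,\qquad
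\beta_0=2\cdot2^{5g/16},\quad\beta_1=\dots=\beta_q=2\cdot2^{-7g/16}.
\]
Since $r\sqrt{\beta_1}\le1$, summing the square roots over $J$ yields
\[
\E|\chi(\phi\ind_{A_4})|\le\big(1+\sqrt{\beta_0}\big)\Big(\big(1+\sqrt{\beta_1}\big)^r-1\Big)\le4r\sqrt{\beta_0\beta_1}=8r\,2^{-g/16}.
\]

\medskip\noindent\emph{5. Combining the bounds.} By \eqref{eq:param}, $g/16\ge625r\lambda$. Hence $20rQ\,2^{-g/16}\le2^{-2\lambda}I$. For each term, the sets $A_2,A_3,A_4$ together contribute at most $4\cdot2^{-11\lambda/8}I$ in expected absolute value. Summing over the terms gives
\[
\E\big|v_j(\phi\ind_{A_1^{\mathrm c}})\big|\le12d^2\,2^{-11\lambda/8}I.
\]
Markov's inequality and the analysis of $A_1$ complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Stop the algorithm just before it receives the answer to the first query that makes its list unsafe. We first compare the stopped transcripts.

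Apply Gram--Schmidt orthogonalization to the successive queries, with respect to the form $\langle\Sigma\phi,\Sigma\phi'\rangle$. If a residual $\phi$ has $\Sigma\phi=0$, safety gives $v(\phi)=0$. The answer to that query is then the same function of the past in both experiments.

Let $\phi_1,\phi_2,\dots$ be the other residuals, normalized so that the vectors $\Sigma\phi_t$ are orthonormal. Each $\phi_t$ is determined by the earlier answers. Given those answers, $\langle\zeta,\Sigma\phi_t\rangle$ is a standard Gaussian, because only orthogonal projections of $\zeta$ onto the earlier directions have been observed. The new observation is therefore equivalent to a unit-variance Gaussian whose mean differs by $v(\phi_t)$ between the experiments.

Applying safety to $\sum_tv(\phi_t)\phi_t$ shows that $\sum_tv(\phi_t)^2\le\delta^2$ on every run. By the chain rule, the Kullback--Leibler divergence between the stopped transcripts is at most $\delta^2/2$ nats. By Pinsker's inequality, they can be coupled to agree with probability at least $1-\delta/2$. If they agree and the algorithm was not stopped, the full transcripts agree. This proves the bound, with the probability of stopping computed in either experiment. \qed

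\section{Proof of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:rank}}

Fix $B\subseteq V_j$. Since $\phi$ has rank at most $Q$, all of its slices $x_B\mapsto\phi(x_B,y)$ lie in one space of functions on $\Omega_B$ of dimension at most $Q$. Give this space the $L^1(u)$ norm. By Auerbach's lemma, it has a basis of unit vectors $\varphi_i$ such that every $\varphi=\sum_ic_i\varphi_i$ satisfies $|c_i|\le u(|\varphi|)$. Such a basis is obtained by maximizing the absolute determinant over tuples of unit vectors.

Put $h_B=\sum_i|\varphi_i|$, so that $u(h_B)\le Q$. Let $E_B$ denote uniform averaging over the coordinates in $B$. Applying the coefficient bound to each slice gives
\[
|\phi|\le h_B\,E_B|\phi|.
\]
If $A$ is disjoint from $B$, averaging over $A$ gives $E_A|\phi|\le h_B\,E_{A\cup B}|\phi|$.

Start with $A=V_j\setminus(B_1\cup\dots\cup B_k)$, for which $E_A|\phi|=f_{B_1\cup\dots\cup B_k}$. Add $B_1,\dots,B_k$ to $A$ one at a time. Since $E_{V_j}|\phi|=1$, the lemma follows. \qed

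\subsection{Proof of Lemma~\ref{lem:rate}}

Each $S_i$ is a uniform $m$-subset of $V_j$. Hence $k_jg\theta=\E\sum_i\log\tilde f_{S_i}$. The functions $\tilde f_{S_i}$ are densities on disjoint sets of coordinates, so Jensen's inequality gives
\[
u\big(2^{k_jg\theta}\big)\le\E\,u\Big(\prod_i\tilde f_{S_i}\Big)=1.
\]
Thus $\theta$ is admissible.

After the random flips, either value of a coordinate $e$ has conditional probability at least $1/d$, given any other coordinates. Therefore
\[
\frac2d\le\frac{\tilde f_{B\cup\{e\}}(x)}{\tilde f_B(x)}\le2\qquad\text{for all }x\text{ and all }e\notin B.
\]
So replacing one element of a set $S$ changes $\log\tilde f_S(x)$ by at most $\log d$.

Expose the elements of a uniform $m$-subset one at a time. For two choices of the next element, a transposition couples the completions so that the resulting sets differ in at most one element. The Doob martingale of $\log\tilde f_S(x)$ thus has increments bounded by $\log d$. By Azuma's inequality and a union bound,
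\[
\Pp\{\Delta(x)\ge t\}\le2r\exp\Big(-\frac{t^2g^2}{2m\log^2d}\Big)\le2r\,e^{-250\lambda t^2},
\]
where we used $g^2/m=g/(20r)\ge500\lambda\log^2d$. For $t\ge1/8$ we have $e^{-250\lambda t^2}\le2^{-45\lambda t}$ and $2r\le2^\lambda\le2^{8\lambda t}$. This proves the lemma. \qed

\end{document}
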